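\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\tr}{^{\sf T}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\m}[1]{\mathrm{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}

\begin{document}
\title{A Short Convergence Proof for DISA\\ via Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Guo, Shi, Yang and Cao for the Dual Inexact Splitting Algorithm (DISA), on its full step-size range. Earlier proofs add subgradient inequalities taken at three points and then control the resulting mixed primal-dual terms. We avoid that computation. The dual update is a gradient step on a smooth convex function. Its value at the new dual iterate dominates the new primal error, and its value at the dual solution is dominated by the old primal error. The textbook estimate for a gradient step therefore gives Fej\'er monotonicity in one chain of inequalities. The same chain yields the sublinear and linear rates. It also gives convergence for any fixed number of dual steps per iteration, without averaging.
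\end{abstract}

\section{Introduction}
Suppose that $m$ agents on a network jointly solve the convex composite problem
\begin{equation}\label{P}
J^*=\min_{\m{x}\in\mathbb{R}^n}\ \sum_{i=1}^m\big(f_i(\m{x})+g_i(U_i\m{x})\big),
\end{equation}
where agent $i$ holds an $L_i$-smooth function $f_i$, a possibly nonsmooth function $g_i$, and a matrix $U_i\in\mathbb{R}^{p\times n}$. The generalized LASSO, with quadratic $f_i$ and the $\ell_1$-norm as $g_i$, is a typical example. Guo, Shi, Yang and Cao \cite{DISA} introduced DISA for this problem. Their main result \cite[Theorem 1]{DISA} is that it converges whenever the primal step-sizes $\tau_i$ and the dual step-size $\beta$ satisfy
\begin{equation}\label{step}
0<\tau_i<2/L_i,\quad 0<\tau_i\beta<1,\quad i=1,\dots,m.
\end{equation}
Neither the network nor the matrices $U_i$ enter this condition.

The proof in \cite{DISA} works with variational inequalities. After a change of inner products, DISA is an instance of the primal-dual fixed-point algorithm (PDFP) of Chen, Huang and Zhang \cite{PDFP}. Their proof, which is the shortest earlier one known to us, is therefore also relevant, as is its extension to nested iterations by Chen and Loris \cite{CL}. All three add subgradient inequalities at the predictor, the corrector and a solution, and then cancel or absorb the mixed terms. A direct reduction to forward-backward splitting is known when the proximal mapping is affine \cite{Tour}, which does not cover general $g_i$.

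Our proof uses the fact that the dual update is a gradient step on a smooth convex function $h$. This interpretation is known \cite{DISA,CL,Pong}, and the function appears explicitly in \cite[Lemma 3]{CL}. In \cite{DISA,CL} it serves to derive the iteration and is then absent from the proof that the iteration converges. Our observation is that, once $h$ is centered at a solution, the primal errors $x$ and $x^+$ before and after an iteration satisfy
\[
\|x^+\|^2\le 2h(y^+),\qquad 2h(0)\le\|x\|^2,
\]
where $y$ and $y^+$ denote the dual errors. The usual estimate for a gradient step,
\[
2h(y^+)+\|y^+\|^2\le 2h(0)+\|y\|^2,
\]
then shows that the distance to the solution does not increase.

Section \ref{S2} recalls DISA and constructs $h$. Section \ref{S31} proves the main theorem, with the standard facts and the step-size check supplied in Appendices \ref{A1} and \ref{A2}. The remaining results are by-products: the rates in Sections \ref{S32} and \ref{S33}, and a variant with several dual steps in Section \ref{S4}. No result of \cite{DISA,PDFP,CL} is used.

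\emph{Notations and preliminaries:} The standard Euclidean norm is $|\cdot|$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to a general finite-dimensional inner-product space. A function is $\lambda$-smooth if its gradient is $\lambda$-Lipschitz. The following facts are classical; see \cite[Theorem 2.1.5]{Nes}, \cite[Lemma 2.3]{BT} and \cite{Mor}.

\begin{lem}\label{L1}
(a) Let $\theta$ be convex and $\lambda$-smooth, $\lambda>0$. For all $a,b$, and with $a^+=a-\nabla\theta(a)$,
\begin{align}
&\tfrac1{2\lambda}\|\nabla\theta(a)-\nabla\theta(b)\|^2\nonumber\\
&\quad\le\theta(a)-\theta(b)-\ip{\nabla\theta(b)}{a-b}\le\tfrac\lambda2\|a-b\|^2,\label{two}\\
&\|\nabla\theta(a)-\nabla\theta(b)\|^2\le\lambda\ip{\nabla\theta(a)-\nabla\theta(b)}{a-b},\label{coco}\\
&2\theta(a^+)+\|a^+\|^2+(1-\lambda)\|a^+-a\|^2\nonumber\\
&\quad\le2\theta(0)+\|a\|^2.\label{gd}
\end{align}
(b) Let $G$ be proper, closed and convex. Its proximal mapping $P(z)=\arg\min_q\{G(q)+\frac12\|q-z\|^2\}$ is the gradient of the convex $1$-smooth function
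\[
\psi_G(z)=\max_q\big\{\ip zq-\tfrac12\|q\|^2-G(q)\big\}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{A1}.
\end{IEEEproof}

\section{Dual Inexact Splitting Algorithm}\label{S2}
\subsection{Problem Statement}
The setting is that of \cite{DISA}. The mixing matrix $W\in\mathbb{R}^{m\times m}$ is symmetric, its eigenvalues lie in $(-1,1]$, and $\mathrm{null}(I-W)$ is spanned by the all-ones vector $1_m$. Hence $\M V=\frac12(I-W)\otimes I_n$ satisfies $0\preceq\M V\prec I$. Write $\M x=(\m x_1,\m x_2)$, with blocks $\m x_{1,i}\in\mathbb{R}^n$ and $\m x_{2,i}\in\mathbb{R}^p$, and split the multiplier $\M y$ in the same way. Put $\M U=\mathrm{diag}\{U_1,\dots,U_m\}$ and
\begin{gather*}
F(\M x)=\sum_if_i(\m x_{1,i}),\qquad G(\M x)=\sum_ig_i(\m x_{2,i}),\\
\M B=\begin{pmatrix}\sqrt{\M V}&0\\ \M U&-I\end{pmatrix}.
\end{gather*}
The null space of $\M B$ consists of the points $(1_m\otimes\m x,U_1\m x,\dots,U_m\m x)$. Problem \eqref{P} is therefore the minimization of $F+G$ subject to $\M{Bx}=0$. Its Lagrangian is $\mathcal L(\M x,\M y)=(F+G)(\M x)+\M y\tr\M{Bx}$. The set $\mathcal M^*$ of saddle points is the zero set of
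\[
\mathcal T(\M x,\M y)=\big(\partial G(\M x)+\nabla F(\M x)+\M B\tr\M y,\ -\M{Bx}\big).
\]

\begin{ass}\label{As}
Each $f_i:\mathbb{R}^n\to\mathbb{R}$ is convex and $L_i$-smooth, $L_i>0$. Each $g_i:\mathbb{R}^p\to(-\infty,+\infty]$ is proper, closed and convex. The set $\mathcal M^*$ is nonempty.
\end{ass}

Assumption \ref{As} and condition \eqref{step} are in force from now on.

\subsection{Algorithm Reformulation}
Let $\Gamma$ be the diagonal matrix that multiplies $\m x_{1,i}$ and $\m x_{2,i}$ by $\tau_i$. With $\tau=\max_i\tau_i$, the dual preconditioner of DISA is $\M Q=\mathrm{diag}\{\beta^{-1}I_{mn},S_1,\dots,S_m\}$, where
\[
S_i=2\tau_iI+s_iU_iU_i\tr,\qquad s_i=\tau_i+\frac{\beta\tau_i^2}{1-\tau\beta}.
\]
We give the primal and dual spaces the inner products
\[
\ip{\M x}{\M x'}=\M x\tr\Gamma^{-1}\M x',\qquad\ip{\M y}{\M y'}=\M y\tr\M Q\M y',
\]
and set $\|\M w\|^2=\|\M x\|^2+\|\M y\|^2$ for $\M w=(\M x,\M y)$. This is the $\M H$-norm of \cite{DISA}. The symbols $\nabla f_i$, $\nabla F$ and $\partial G$ keep their standard meaning. All other gradients, adjoints and distances refer to these inner products.

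Let $P$ be the proximal mapping of $G$ in the primal norm, let $R(\M x)=\M x-\Gamma\nabla F(\M x)$, and let $A=\M Q^{-1}\M B$, whose adjoint is $A^*=\Gamma\M B\tr$. DISA \cite[(10)]{DISA} is the iteration
\begin{equation}\label{alg}
\begin{aligned}
\bar{\M x}^{k+1}&=P\big(R(\M x^k)-A^*\M y^k\big),\\
\M y^{k+1}&=\M y^k+A\bar{\M x}^{k+1},\\
\M x^{k+1}&=P\big(R(\M x^k)-A^*\M y^{k+1}\big).
\end{aligned}
\end{equation}
We abbreviate it as $\M w^{k+1}=D(\M w^k)$. The map $D$ is continuous. Since $\M x=P(\M z)$ means $\Gamma^{-1}(\M z-\M x)\in\partial G(\M x)$,
\begin{equation}\label{kkt}
\M w\in\mathcal M^*\iff\M x=P\big(R(\M x)-A^*\M y\big),\ A\M x=0.
\end{equation}
The next lemma translates the two halves of \eqref{step}.

\begin{lem}\label{L2}
(a) $0<\|A\|<1$.

(b) Let $\alpha=\frac12\max_i\tau_iL_i\in(0,1)$. If $x=\M x-\M x'$ and $u=R(\M x)-R(\M x')$, then
\[
\|u\|^2\le\|x\|^2-(\alpha^{-1}-1)\|x-u\|^2.
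\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{A2}.
\end{IEEEproof}

Now fix $\M w^*\in\mathcal M^*$ and consider one iteration from an arbitrary point $\M w=(\M x,\M y)$, producing $\bar{\M x},\M y^+,\M x^+$. Italic letters denote errors:
\begin{gather*}
x=\M x-\M x^*,\quad\bar x=\bar{\M x}-\M x^*,\quad x^+=\M x^+-\M x^*,\\
y=\M y-\M y^*,\quad y^+=\M y^+-\M y^*,\quad u=R(\M x)-R(\M x^*).
\end{gather*}

\begin{prop}\label{Pr}
There is a convex $1$-smooth function $\varphi$ with $\varphi(0)=0$ and $\nabla\varphi(0)=0$ such that
\begin{gather*}
\bar x=\nabla\varphi(u-A^*y),\qquad x^+=\nabla\varphi(u-A^*y^+),\\
y^+=y+A\bar x=y-\nabla h(y),
\end{gather*}
where $h(\eta)=\varphi(u-A^*\eta)$ is convex and $\|A\|^2$-smooth.
\end{prop}
\begin{IEEEproof}
Put $\M z^*=R(\M x^*)-A^*\M y^*$ and
\[
\varphi(z)=\psi_G(\M z^*+z)-\psi_G(\M z^*)-\ip{\M x^*}{z}.
\]
By Lemma \ref{L1}(b), $\nabla\varphi(z)=P(\M z^*+z)-\M x^*$. By \eqref{kkt}, $\nabla\varphi(0)=0$ and $A\M x^*=0$. The formulas are thus \eqref{alg} with $\M w^*$ subtracted, together with the chain rule $\nabla h(\eta)=-A\nabla\varphi(u-A^*\eta)$.
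\end{IEEEproof}

\section{Convergence Analysis}
\subsection{Global Convergence}\label{S31}
The main theorem rests on the following lemma.

\begin{lem}\label{L3}
For every $\M w$ and every $\M w^*\in\mathcal M^*$,
\[
\|D(\M w)-\M w^*\|\le\|\M w-\M w^*\|,
\]
and equality implies $\M w\in\mathcal M^*$.
\end{lem}
\begin{IEEEproof}
Taking $b=0$ in \eqref{two} gives
\begin{equation}\label{sand}
\|\nabla\varphi(z)\|^2\le2\varphi(z)\le\|z\|^2\quad\text{for all }z.
\end{equation}
By Proposition \ref{Pr} and $\|A\|<1$, it follows that
\begin{equation}\label{chain}
\begin{aligned}
\|x^+\|^2+\|y^+\|^2&\le2h(y^+)+\|y^+\|^2&&\text{by \eqref{sand}}\\
&\le2h(0)+\|y\|^2&&\text{by \eqref{gd}}\\
&\le\|u\|^2+\|y\|^2&&\text{by \eqref{sand}}\\
&\le\|x\|^2+\|y\|^2&&\text{by Lemma \ref{L2}}.
\end{aligned}
\end{equation}

Suppose that equality holds. The second line forces $y^+=y$, and the fourth forces $u=x$. Hence $A\bar x=0$, $x^+=\bar x$ and $\|\bar x\|=\|x\|$. By \eqref{coco} for $\varphi$,
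\[
\|\bar x\|^2\le\ip{\bar x}{x-A^*y}=\ip{\bar x}{x},
\]
so $\|\bar x-x\|^2=2\|\bar x\|^2-2\ip{\bar x}{x}\le0$. Thus $\bar{\M x}=\M x$ and $A\M x=0$, which is \eqref{kkt}.
\end{IEEEproof}

The main theorem of \cite{DISA} now follows by the usual compactness argument for paracontractions \cite{EKN}, which we include.

\begin{thm}\label{T1}
Under Assumption \ref{As} and condition \eqref{step}, the iterates $\M w^k$ of DISA converge, from any starting point, to some $\M w^\infty\in\mathcal M^*$. In particular, $\m x_1^k\to1_m\otimes\m x^\infty$ for a solution $\m x^\infty$ of \eqref{P}.
\end{thm}
\begin{IEEEproof}
Fix $\M w^*\in\mathcal M^*$. By Lemma \ref{L3}, $\|\M w^k-\M w^*\|$ decreases to a limit $\ell$, so some subsequence $\M w^{k_j}$ converges to a point $\M w^\infty$. By continuity, $\M w^{k_j+1}\to D(\M w^\infty)$. Both $\M w^\infty$ and $D(\M w^\infty)$ lie at distance $\ell$ from $\M w^*$, so Lemma \ref{L3} gives $\M w^\infty\in\mathcal M^*$. The sequence $\|\M w^k-\M w^\infty\|$ is then nonincreasing and has a subsequence tending to $0$. Hence $\M w^k\to\M w^\infty$. The last claim holds because $\M x^\infty$ minimizes $F+G$ on the null space of $\M B$.
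\end{IEEEproof}

\begin{rmk}
The distance in Lemma \ref{L3} is the one used in \cite{DISA,PDFP}; what changes is the reason it decreases. The computations in \cite[Appendix B]{DISA}, \cite[Lemmas 3.1--3.2]{PDFP} and \cite[(19)--(25)]{CL} compare the two proximal points with each other. This creates the mixed term $\ip{\bar x-x^+}{A^*(y^+-y)}$, which has to be isolated and absorbed. In \eqref{chain} the two points are never compared, and each line concerns a single function. The summation of residuals in those proofs is not needed either.
\end{rmk}

\begin{rmk}
Firm nonexpansiveness of $P$ cannot replace the fact that $P$ is a gradient. Take $m=1$, $p=2$, $f_1=0$, $U_1=0$ and $\tau_1=1$, so that $S_1=2I$. On $\mathbb{R}^2=\mathbb{C}$, replace the proximal mapping of $g_1$ by multiplication by $c=(1+\m i)/2$. This map is firmly nonexpansive, since $|c|^2=\mathrm{Re}\,c$. The iteration acts on $(\m x_2,\m y_2)$ by
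\[
\begin{pmatrix}c-c^2/2&c-c^2/2\\-c/2&1-c/2\end{pmatrix},
\]
with trace $5/4$ and determinant $(2+\m i)/4$. One eigenvalue is $(5+\sigma)/8$, where $\sigma^2=-7-16\m i$, $|\sigma|^2>17$ and $\mathrm{Re}\,\sigma>\sqrt5$. As $|5+\sigma|^2>42+10\sqrt5>64$, there are unbounded orbits.
\end{rmk}

\subsection{Sublinear Convergence Rate}\label{S32}
Rates are obtained by keeping the slack in \eqref{chain}. Put $\M v^k=(\bar{\M x}^k,\M y^k)$, $r_k=\|\M w^k-\M v^{k+1}\|$, $\delta=1-\max\{\alpha,\|A\|^2\}$ and $\gamma=\max\{2\alpha-1,0\}$.

\begin{lem}\label{L4}
Let $\hat{\M w}=(\hat{\M x},\hat{\M y})$ with $G(\hat{\M x})<\infty$, and let $\Delta_k=\|\M w^k-\hat{\M w}\|^2-\|\M w^{k+1}-\hat{\M w}\|^2$. Then
\begin{equation}\label{gap}
2\mathcal L(\bar{\M x}^{k+1},\hat{\M y})-2\mathcal L(\hat{\M x},\M y^{k+1})\le\Delta_k+\gamma r_k^2.
\end{equation}
If $\hat{\M w}\in\mathcal M^*$, then also $\delta r_k^2\le\Delta_k$.
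\end{lem}
\begin{IEEEproof}
See Appendix \ref{A3}.
\end{IEEEproof}

\begin{thm}\label{T2}
(a) There is a constant $\kappa_1$ with $\mathrm{dist}(0,\mathcal T(\M v^{k+1}))\le\kappa_1r_k$ for all $k$. For both $r_k^2$ and $\mathrm{dist}^2(0,\mathcal T(\M v^{k+1}))$, the average over $k<K$ is $O(1/K)$ and the minimum is $o(1/K)$.

(b) Let $(\M X^K,\M Y^K)=\frac1K\sum_{k=1}^K\M v^k$ and $C=\gamma\,\mathrm{dist}^2(\M w^0,\mathcal M^*)/\delta$. For every $\M w=(\M x,\M y)$,
\begin{equation}\label{erg}
\mathcal L(\M X^K,\M y)-\mathcal L(\M x,\M Y^K)\le\frac{\|\M w^0-\M w\|^2+C}{2K}.
\end{equation}
Moreover, $|\M{BX}^K|$ and $|(F+G)(\M X^K)-J^*|$ are $O(1/K)$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{A4}.
\end{IEEEproof}

Part (a) is \cite[Theorem 2]{DISA}. If $\tau_i<1/L_i$ for all $i$, then $C=0$ and part (b) is \cite[Theorem 3]{DISA}. The passage to the whole range \eqref{step} through summable residuals is the idea of Dai and Yan \cite{DY}, who apply it to four related algorithms.

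\subsection{Linear Convergence Rate}\label{S33}
The mapping $\mathcal T$ is \emph{metrically subregular} at $(\M w^\infty,0)$ if, for some $\kappa_2$, all $\M v$ near $\M w^\infty$ satisfy $\mathrm{dist}(\M v,\mathcal M^*)\le\kappa_2\,\mathrm{dist}(0,\mathcal T(\M v))$. The next result is the linear convergence of \cite[Theorem 4]{DISA}, with constants adapted to our norms.

\begin{thm}\label{T3}
Let $\mathcal T$ be metrically subregular at $(\M w^\infty,0)$, and put $d_k=\mathrm{dist}(\M w^k,\mathcal M^*)$. For all large $k$,
\[
d_{k+1}^2\le\Big(1-\frac{\delta}{(1+\kappa_1\kappa_2)^2}\Big)d_k^2,\quad\|\M w^k-\M w^\infty\|\le2d_k.
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{A5}.
\end{IEEEproof}

\section{DISA with Several Dual Steps}\label{S4}
The dual update enters \eqref{chain} only through its second line, so it can be repeated. Fix $N\ge1$, set $\M y^{k,0}=\M y^k$, and iterate
\begin{equation}\label{multi}
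\begin{aligned}
\M y^{k,j+1}&=\M y^{k,j}+AP\big(R(\M x^k)-A^*\M y^{k,j}\big),\ \ 0\le j<N,\\
\M y^{k+1}&=\M y^{k,N},\quad\M x^{k+1}=P\big(R(\M x^k)-A^*\M y^{k+1}\big).
\end{aligned}
\end{equation}
The case $N=1$ is DISA. Chen and Loris \cite{CL}, who also allow a proximal term in the dual update, prove convergence when $\M x^{k+1}$ is the average of $N$ inner primal points. For \eqref{multi} the last point suffices.

\begin{thm}\label{T4}
Theorem \ref{T1} holds for \eqref{multi} with any fixed $N\ge1$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{A6}.
\end{IEEEproof}

\section{Conclusion}
We derived the convergence of DISA from the estimate for one gradient step and the two-sided bound \eqref{sand}. The network and the matrices $U_i$ enter the argument only through $\|A\|<1$. The same argument gave the rates and an extension to several dual steps. The variant V-DISA of \cite[Section IV]{DISA} is a different iteration and was not considered.

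\appendices
\section{Proof of Lemma \ref{L1}}\label{A1}
\begin{IEEEproof}
(a) The upper bound in \eqref{two} follows by integrating $\nabla\theta$ along the segment from $b$ to $a$. For a nonnegative $\lambda$-smooth function $\vartheta$ it gives
\begin{equation}\label{pos}
0\le\vartheta\big(a-\lambda^{-1}\nabla\vartheta(a)\big)\le\vartheta(a)-\tfrac1{2\lambda}\|\nabla\vartheta(a)\|^2.
\end{equation}
The choice $\vartheta=\theta-\theta(b)-\ip{\nabla\theta(b)}{\cdot-b}$ yields the lower bound. Adding the lower bounds for $(a,b)$ and $(b,a)$ gives \eqref{coco}.

With $d=\nabla\theta(a)$, the upper bound gives $2\theta(a^+)\le2\theta(a)-(2-\lambda)\|d\|^2$. Adding $\|a^+\|^2=\|a\|^2-2\ip da+\|d\|^2$, we get
\begin{multline}\label{tan}
2\theta(a^+)+\|a^+\|^2+(1-\lambda)\|d\|^2\\
\le2\big(\theta(a)-\ip da\big)+\|a\|^2.
\end{multline}
By convexity $\theta(a)-\ip da\le\theta(0)$, which proves \eqref{gd}.

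(b) The function $\psi_G$ is a maximum of affine functions, attained at $q=P(z)$. It is therefore convex with subgradient $P(z)$ at $z$. Since proximal mappings are nonexpansive,
\begin{align*}
0&\le\psi_G(a)-\psi_G(b)-\ip{P(b)}{a-b}\\
&\le\ip{P(a)-P(b)}{a-b}\le\|a-b\|^2.
\end{align*}
Hence $\nabla\psi_G=P$, and $\psi_G$ is $1$-smooth.
\end{IEEEproof}

\section{Proof of Lemma \ref{L2}}\label{A2}
\begin{IEEEproof}
(a) Clearly $A\ne0$. Given $\M y\ne0$, put $a=\sqrt{\M V}\m y_1$ and $b_i=U_i\tr\m y_{2,i}$. Convexity of the squared norm gives
\begin{equation}\label{young}
|a_i+b_i|^2\le\frac{|a_i|^2}{t}+\frac{|b_i|^2}{1-t},\qquad0<t<1.
\end{equation}
Take $t=\tau_i\beta$, and note that $\frac{\tau_i}{1-\tau_i\beta}=\tau_i+\frac{\beta\tau_i^2}{1-\tau_i\beta}\le s_i$. Then
\begin{align*}
\|A^*\M y\|^2&=\sum_i\tau_i\big(|a_i+b_i|^2+|\m y_{2,i}|^2\big)\\
&\le\beta^{-1}\m y_1\tr\M V\m y_1+\sum_i\big(s_i|b_i|^2+\tau_i|\m y_{2,i}|^2\big)\\
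&<\beta^{-1}|\m y_1|^2+\sum_i\big(s_i|b_i|^2+2\tau_i|\m y_{2,i}|^2\big)=\|\M y\|^2.
\end{align*}

(b) Put $e_i=\nabla f_i(\m x_{1,i})-\nabla f_i(\m x'_{1,i})$. By \eqref{coco} for each $f_i$,
\[
2\ip{x-u}{x}\ge\sum_i\frac{2|e_i|^2}{L_i}\ge\sum_i\frac{\tau_i|e_i|^2}{\alpha}=\frac{\|x-u\|^2}{\alpha}.
\]
Insert this in $\|u\|^2=\|x\|^2-2\ip{x-u}{x}+\|x-u\|^2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{L4}}\label{A3}
\begin{IEEEproof}
Define the errors of iteration $k$ with $\hat{\M w}$ in place of $\M w^*$. Put $b=A\hat{\M x}$ and
\begin{gather*}
\hat G(q)=G(\hat{\M x}+q)-G(\hat{\M x})+\big(\nabla F(\hat{\M x})+\M B\tr\hat{\M y}\big)\tr q,\\
\varphi=\psi_{\hat G},\qquad h(\eta)=\varphi(u-A^*\eta)-\ip b\eta.
\end{gather*}
By Lemma \ref{L1}(b), $\nabla\varphi(z)=P(R(\hat{\M x})-A^*\hat{\M y}+z)-\hat{\M x}$. So again $\bar x=\nabla\varphi(u-A^*y)$ and $x^+=\nabla\varphi(u-A^*y^+)$, while $y^+=y+A\bar x+b=y-\nabla h(y)$.

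Since $\hat G(0)=0$, we have $\varphi\ge0$, and \eqref{pos} gives
\[
\|x^+\|^2-2\ip b{y^+}\le2h(y^+).
\]
The maximum defining $\varphi(u-A^*y)$ is attained at $\bar x$, so
\[
2\big(h(y)-\ip{\nabla h(y)}y\big)=\|u\|^2-\|u-\bar x\|^2-2\hat G(\bar x).
\]
Inserting both in \eqref{tan} for $h$ yields
\begin{multline}\label{master}
\|x^+\|^2+\|y^+\|^2+2\hat G(\bar x)-2\ip b{y^+}\\
\le\|u\|^2-\|u-\bar x\|^2+\|y\|^2-\delta\|y^+-y\|^2.
\end{multline}

If $\hat{\M w}\in\mathcal M^*$, then $b=0$ and $\hat G\ge0$. Lemma \ref{L2}(b) and \eqref{young}, used in the primal norm with $t=\alpha$, give
\[
\|u\|^2-\|u-\bar x\|^2\le\|x\|^2-(1-\alpha)\|x-\bar x\|^2.
\]
Thus \eqref{master} implies $\delta r_k^2\le\Delta_k$.

For general $\hat{\M w}$, write instead
\[
\|u\|^2-\|u-\bar x\|^2=\|x\|^2-\|x-\bar x\|^2-2\ip{x-u}{\bar x}.
\]
Convexity and \eqref{two} for each $f_i$ give $\nabla F(\M x^k)\tr\bar x\ge F(\bar{\M x}^{k+1})-F(\hat{\M x})-\alpha\|x-\bar x\|^2$. Therefore
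\begin{align*}
&\hat G(\bar x)-\ip b{y^+}+\ip{x-u}{\bar x}\\
&\quad=G(\bar{\M x}^{k+1})-G(\hat{\M x})+\nabla F(\M x^k)\tr\bar x\\
&\qquad+\hat{\M y}\tr\M B\bar{\M x}^{k+1}-(\M y^{k+1})\tr\M B\hat{\M x}\\
&\quad\ge\mathcal L(\bar{\M x}^{k+1},\hat{\M y})-\mathcal L(\hat{\M x},\M y^{k+1})-\alpha\|x-\bar x\|^2.
\end{align*}
With \eqref{master} and $\|x-\bar x\|\le r_k$, this proves \eqref{gap}.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}\label{A4}
\begin{IEEEproof}
(a) By the first two lines of \eqref{alg}, $\mathcal T(\M v^{k+1})$ contains the vector with components
\begin{gather*}
\Gamma^{-1}\big(R(\M x^k)-R(\bar{\M x}^{k+1})\big)+\M B\tr(\M y^{k+1}-\M y^k)\\
\text{and}\quad\M Q(\M y^k-\M y^{k+1}).
\end{gather*}
As $R$ is Lipschitz, this vector has norm at most $\kappa_1r_k$ for a constant $\kappa_1$. Summing the last inequality of Lemma \ref{L4} gives $\sum_kr_k^2\le\mathrm{dist}^2(\M w^0,\mathcal M^*)/\delta$. The averages are therefore $O(1/K)$, and
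\[
\tfrac K2\min_{k<K}r_k^2\le\sum_{k\ge\lfloor K/2\rfloor}r_k^2\to0.
\]

(b) Inequality \eqref{erg} is trivial if $G(\M x)=\infty$. Otherwise, sum \eqref{gap} over $k<K$ and apply Jensen's inequality. Next, $\M{BX}^K=\M Q(\M y^K-\M y^0)/K=O(1/K)$, since $\M y^K$ is bounded. Taking $\M w=(\M x^*,0)$ in \eqref{erg} bounds $(F+G)(\M X^K)-J^*$ above by $O(1/K)$. The saddle-point property bounds it below by $-(\M y^*)\tr\M{BX}^K$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T3}}\label{A5}
\begin{IEEEproof}
Since $r_k\to0$, we have $\M v^{k+1}\to\M w^\infty$. For large $k$, subregularity and Theorem \ref{T2}(a) give
\[
d_k\le r_k+\mathrm{dist}(\M v^{k+1},\mathcal M^*)\le(1+\kappa_1\kappa_2)r_k.
\]
Lemma \ref{L4} gives $d_{k+1}^2\le d_k^2-\delta r_k^2$, and the first claim follows. For every $\M w^*\in\mathcal M^*$, Lemma \ref{L3} gives $\|\M w^\infty-\M w^*\|\le\|\M w^k-\M w^*\|$. The triangle inequality then gives the second claim.
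\end{IEEEproof}

\section{Proof of Theorem \ref{T4}}\label{A6}
\begin{IEEEproof}
The errors $y_j=\M y^{k,j}-\M y^*$ are successive gradient iterates for the function $h$ of Proposition \ref{Pr}, with $y_0=y$ and $y_N=y^+$. By \eqref{two}, $h(y_j)$ is nonincreasing. Averaging \eqref{gd} over the $N$ steps thus gives
\[
2h(y^+)+\|y^+\|^2/N\le2h(0)+\|y\|^2/N,
\]
with equality only if $y_0=\dots=y_N$. Use this as the second line of \eqref{chain}, dividing the squared dual norms by $N$ throughout. Equality again forces $A\bar x=0$, $x^+=\bar x$, $u=x$ and $\|\bar x\|=\|x\|$, where $\bar x=\nabla\varphi(u-A^*y)$. So Lemma \ref{L3} holds for the continuous map \eqref{multi} in the norm $(\|\M x\|^2+\|\M y\|^2/N)^{1/2}$, and the proof of Theorem \ref{T1} applies in that norm.
\end{IEEEproof}

\end{document}
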